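# Approximate K-Means++ Needs Quadratic Time in the Number of Centers

Claude

*Autonomous unpublished manuscript*

## Abstract

On well-behaved data, the K-MC² algorithm reproduces the distribution of the `k-means++` seeding in time that hardly depends on the number of points. Its running time is, however, quadratic in the number of centers $k$. We ask whether this is necessary, and prove that it is unless the Strong Exponential Time Hypothesis fails. Every algorithm that comes within total variation distance 0.99 of `k-means++` needs time $k^{2-o(1)}$. This holds even in $6\log_2k$ dimensions and on data where K-MC² takes time $O(k^2\log^2k)$. The main idea is that a single seeding of a suitable dataset reveals a bichromatic closest pair: one only has to see which group of points was chosen least often. Near-quadratic bounds also hold for noisy `k-means++` and for K-MC² with constant chain length. Finally, we prove a converse. Truly subquadratic sampling on well-behaved data is possible *if and only if* Hamming closest pairs can be found in truly subquadratic time.

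## 1 Introduction

K-Means clustering is usually started from the centers chosen by `k-means++` (Arthur and Vassilvitskii, 2007). This procedure draws $k$ centers one after the other and favors points that are far from the earlier ones. For $n$ points in $d$ dimensions it takes time $\Theta(nkd)$.

Bachem, Lucic, Hassani, and Krause (2016a) treated `k-means++` as a probability distribution and approximated it in total variation distance. Their algorithm K-MC² replaces each draw by a short Markov chain. When two parameters $\alpha$ and $\beta$ of the data are small, it runs in time $\tilde O(k^2d)$. The factor $n$ has thus been exchanged for a second factor $k$, which arises because every proposal is compared with every earlier center. The second factor matters in their experiments: on the SONG dataset with $k=2000$ and chain length 200, the speedup is only 1.3. Can it be removed?

There is good reason to think so. Nearest neighbor search is believed to be hard in high dimensions, but a sampler never has to report a nearest neighbor, or even a distance. It only has to output a random set. When $\alpha$ and $\beta$ are constants, no point is ever more than a constant factor likelier than under uniform sampling, so one cannot force the sampler to pick a particular point. An error in total variation moreover allows it to ignore any small effect. We show that none of this helps.

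**Our Contributions.** We prove that K-MC² is optimal up to a factor $k^{o(1)}$ on data with constant $\alpha$ and $\beta$, assuming the Strong Exponential Time Hypothesis (Theorem 1). We know of no earlier superlinear lower bound for sampling `k-means++` in Euclidean space. We extend the bound to samplers that make a small constant error in every step (Theorem 2) and to lower dimensions (Theorem 3). We then identify the exact assumption on which quadratic hardness rests (Theorem 4). For this we show that any truly subquadratic closest pair algorithm yields a truly subquadratic implementation of K-MC².

## 2 Background & Related Work

**K-Means clustering.** A dataset $\mathcal X$ is a multiset of $n$ points in $\mathbb R^d$. We write $\mathrm d$ for Euclidean distance and $\phi_C(\mathcal X)=\sum_{x\in\mathcal X}\mathrm d(x,C)^2$. The minimum of $\phi_C(\mathcal X)$ over sets of $k$ centers is $\phi^k_{OPT}(\mathcal X)$.

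**k-means++ and K-MC².** Let $C_i$ consist of the first $i$ centers. In step $i$, `k-means++` picks $x$ with probability

$$p_1(x)=\frac1n,\qquad p_i(x)=\frac{\mathrm d(x,C_{i-1})^2}{\phi_{C_{i-1}}(\mathcal X)}\quad(i\ge2).\tag{1}$$

For $i\ge 2$, K-MC² instead draws $m$ uniform proposals and starts at the first. It moves from its state $x$ to the next proposal $y$ if $\mathrm d(y,C_{i-1})^2/\mathrm d(x,C_{i-1})^2$ exceeds a fresh uniform number $U\in[0,1]$. The last state becomes the new center. With $\mu$ the mean of $\mathcal X$, let

$$\alpha=\frac{n\max_x\mathrm d(x,\mu)^2}{\phi^1_{OPT}(\mathcal X)},\qquad\beta=\frac{\phi^1_{OPT}(\mathcal X)}{\phi^k_{OPT}(\mathcal X)},\qquad\gamma'=\max_{\substack{C\subset\mathcal X\\1\le|C|\le k}}\max_{x\in\mathcal X}\frac{n\,\mathrm d(x,C)^2}{\phi_C(\mathcal X)}.$$

Bachem et al. (2016a, Theorem 1) prove that $m=O(\gamma'\log(k/\epsilon))$ gives total variation distance at most $\epsilon$ from `k-means++`, in time $O(mk^2d)$. They also show $\gamma'\le4\alpha\beta$, and they assume $\alpha=O(\log^2n)$ and $\beta=O(k)$. We call an input $(\mathcal X,k)$ *benign* if it meets the much stronger conditions

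$$\alpha\le20,\qquad\beta\le10,\qquad\gamma'\le20.$$

**Hardness assumption.** Algorithms are randomized and run on a word RAM with random access to points with integer coordinates. The Strong Exponential Time Hypothesis (SETH; Impagliazzo and Paturi, 2001) says that for every $\delta>0$ there is a $q$ such that no such algorithm solves $q$-SAT on $\nu$ variables in time $O(2^{(1-\delta)\nu})$. We use two consequences. In the *closest pair* problem one is given sets $A$ and $B$ of $N$ points each, and seeks $a\in A$ and $b\in B$ at the minimum distance $\mathrm d(A,B)$.

**(H1)** (Williams, 2005.) For every $\delta>0$ there is a $c_0$ such that no $O(N^{2-\delta})$ algorithm decides whether two sets of $N$ vectors in $\{0,1\}^{c_0\log N}$ contain an orthogonal pair, one vector from each set.

**(H2)** (Rubinstein, 2018.) For every $\delta>0$ there is an $\eta>0$ such that no $O(N^{2-\delta})$ algorithm finds a $(1+\eta)$-approximate Euclidean closest pair in $\{0,1\}^{O(\log N)}$.

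**Related work.** The term $k^2$ recurs in later samplers that stay close to (1). Bachem et al. (2016b) improve the proposal distribution with one pass over the data and then spend time $O(mk^2d)$. Shah, Agrawal, and Jaiswal (2025) sample exactly by rejection in expected time $\tilde O(nd+\beta k^2d)$. Raff (2021) speeds up exact sampling in practice by pruning distance evaluations. In one dimension, near-linear time is possible (Charikar et al., 2023).

Cohen-Addad et al. (2020) and Shah, Agrawal, and Jaiswal (2026) avoid the quadratic term by approximate nearest neighbor search, which distorts the probabilities in (1). The effect of such distortion on solution quality is studied under the name *noisy* `k-means++` (Bhattacharya et al., 2020; Grunau, Özüdoğru, and Rozhoň, 2023; Shah, 2026). Our results show that some distortion is unavoidable.

As for lower bounds, Mettu and Plaxton (2004) show that constant-factor clustering takes time $\Omega(nk)$ in general metric spaces. Their argument concerns a distance oracle and does not apply when coordinates are available. The work closest to ours is on the hardness of closest pair (Alman and Williams, 2015; Williams, 2018; Chen, 2018; Rubinstein, 2018). It implies that *computing* all the distances in (1) is hard. Our contribution is to pass from computing to sampling, and back.

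## 3 Reading Distances off a Seeding

Given a closest pair instance $(A,B)$, suppose that all points of $A$ are already centers. A point $b\in B$ is then drawn with probability proportional to $\mathrm d(b,A)^2$, and we would like to measure this probability. Two things prevent it. Each point is drawn at most once, even if it is duplicated. Also, once some points of $B$ are centers, they determine the distances of the others, and $A$ ceases to matter.

Both problems disappear if we replace $b$ by many points that all have the same distance to $A$ and are farther from each other than from $A$.

**Test sets.** A *test set* consists of $N$ *probes*, each repeated $r$ times, and $N$ groups $Q_1,\dots,Q_N$ of $r$ *queries* each. Thus $n=2rN$. For some $W>0$ and $\Lambda\ge1$ we require:

**(T1)** All squared distances are at most $\Lambda W$. The squared distance between any two queries is at least $W$.

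**(T2)** All queries in $Q_j$ have the same squared distance $w_j\in[W/2,W]$ to their nearest probe.

On a test set, `k-means++` soon has a center close to every probe. From then on it draws from $Q_j$ at a rate almost proportional to $w_j$, since by (T1) a chosen query has no effect on the distance of any other query. The number of centers in $Q_j$ is therefore a measurement of $w_j$. One seeding performs all $N$ measurements at once.

To resolve differences of size $gW$, where $0<g\le1$, we set

$$\kappa=\frac1{\lceil32\Lambda/g\rceil},\qquad r=\kappa^{-5}\lceil\ln N\rceil,\qquad k=\kappa rN.\tag{2}$$

With probability at least $1-1/N$, the group with the fewest centers then has $w_j$ within $gW$ of the minimum. This is formally stated and proven in Section A.1 of the Appendix. An event this likely keeps constant probability under a total variation error of 0.99.

## 4 Closest Pairs using K-Means++

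It remains to turn $(A,B)$ into a test set without using many dimensions. We append $T$ coordinates. Probes are zero there, while each query receives its own word of an error-correcting code in $\{\pm1\}^T$, scaled by a factor $R$. Two words that differ in more than a quarter of their positions are farther from each other than from the origin. Codes with this property have exponentially many words, so $T=O(\log n)$ suffices. Algorithm 1 shows the reduction, and Section A.2 fixes the code and $R$.

---

**Algorithm 1** Closest pair from one seeding

**Require:** Sets $A$ and $B=\{b_1,\dots,b_N\}$, parameters $r,k,R$, a code with at least $rN$ words

1. $\mathcal X\leftarrow$ $r$ copies of $(a,0)$ for every $a\in A$
2. **for** $j=1,\dots,N$: let $Q_j$ consist of the points $(b_j,Rt)$ for $r$ unused codewords $t$, and add $Q_j$ to $\mathcal X$
3. $C\leftarrow$ a seeding of $\mathcal X$ with $k$ centers
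4. $j^*\leftarrow$ index of a group with the fewest centers
5. **return** $b_{j^*}$ and its nearest neighbor in $A$

---

The reduction never looks at the order of the centers. We therefore compare seedings as unordered multisets, which only strengthens the lower bounds.

**Theorem 1.** *Assume SETH and let $\delta>0$. No algorithm with running time $O(k^{2-\delta})$ is within total variation distance 0.99 of* `k-means++` *on all benign inputs with $d\le6\log_2k$, $n=k^{1+o(1)}$ and coordinates of $O(\log k)$ bits.*

See Section B of the Appendix for the proof. On these inputs K-MC² reaches distance $1/k$ in time $O(k^2\log^2k)$, so the exponent 2 is exact. The constant 0.99 may be replaced by any constant below one.

Since $n=k^{1+o(1)}$, near-linear preprocessing does not help. The bound also applies when $n$ is much larger than $k$. Repeating every point equally often changes neither $\alpha$, $\beta$, $\gamma'$ nor the distribution of the centers, and access to the repeated data is easy to simulate.

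Theorem 1 concerns the distribution of `k-means++`, not its approximation guarantee. On a benign input, even uniformly random centers have expected cost at most $2\phi^1_{OPT}\le20\phi^k_{OPT}$.

## 5 Analysis

We now examine three ways around Theorem 1: tolerating an error in every step, lowering the dimension, and doubting SETH.

**Short chains and noisy sampling.** In practice K-MC² is run with a fixed chain length. The errors of the $k$ steps may then add up to a total variation distance close to one. To cover this regime, call a seeding rule *$\epsilon$-accurate* if for every step $i$, every history and every $x\in\mathcal X$,

$$\big|\,\mathbb P[c_i=x\mid c_1,\dots,c_{i-1}]-p_i(x)\,\big|\le\epsilon/n .$$

On benign inputs this includes every noisy `k-means++` whose probabilities are within a factor $1\pm\epsilon/20$ of (1).

**Theorem 2.** *On benign inputs, K-MC² is $\epsilon$-accurate for a chain length $m=O(\log(2/\epsilon))$. Assuming SETH, for every $\delta>0$ there is a constant $\epsilon>0$ such that no algorithm with running time $O(k^{2-\delta})$ is within total variation distance 0.99 of some $\epsilon$-accurate rule on every benign input with $n=O(k)$ and $d=O(\log k)$.*

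The constants in the bounds on $n$ and $d$ depend on $\delta$. The proof is in Section C. In particular, the exponent of any sampler based on approximate nearest neighbors must approach 2 as its distortion approaches one.

**Lower dimensions.** Below $6\log_2k$ dimensions the code has too few words. We can still reuse it in many blocks placed side by side. The resulting bound is about $k\cdot2^{d/6}$.

**Theorem 3.** *Assume SETH, and let $0<c<6$ and $\delta>0$. No algorithm with running time $O(k^{1+c/6-\delta})$ is within total variation distance 0.99 of* `k-means++` *on all inputs with $d\le c\log_2k$, $n=k^{1+o(1)}$, coordinates of $O(\log k)$ bits and $\alpha,\beta,\gamma'=O(\log k)$.*

Hence a sampler that is almost linear in $n$ and $k$ must be exponential in $d$. Section D contains the proof.

**Necessity of a hardness assumption.** The proposals of K-MC² do not depend on the centers, so their distances can be computed in large batches. Furthermore, a rough estimate of two distances settles almost every acceptance test. These two observations allow us to reverse the reduction.

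**Theorem 4.** *The following statements are equivalent.*

*(a) For some $\delta>0$, closest pair in $\{0,1\}^h$ with $h\le N^\delta$ can be solved with probability $2/3$ in time $O(N^{2-\delta})$.*

*(b) For some $\delta>0$, an algorithm with running time $O(k^{2-\delta})$ is within total variation distance 0.99 of* `k-means++` *on all benign inputs with $n\le k^{1+\delta}$ and at most $k^\delta$ bits per point.*

*(c) For some $\delta>0$, an algorithm with running time $O(k^{2-\delta})$ is within total variation distance $1/k$ of* `k-means++` *on all inputs, of any size $n$, with $\gamma'\le k^\delta$ and at most $k^\delta$ bits per point.*

This theorem is unconditional and is proven in Section E. It also shows that any crude subquadratic sampler can be turned into an accurate one.

## 6 Conclusion

Under SETH, the quadratic dependence of K-MC² on $k$ is inherent in the distribution it approximates. It persists for constant $\alpha$ and $\beta$, in logarithmic dimension, and under large total variation error. Removing it is equivalent to finding Hamming closest pairs in truly subquadratic time.

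Two questions remain open. We do not know the best constant in place of $1/6$ in Theorem 3. We also do not know whether Theorem 2 holds when each step need only be accurate in total variation rather than pointwise.

## A Formal Statement of the Reduction

### A.1 Seeding a test set

**Lemma 1.** *A test set with the parameters (2) has $\alpha\le5\Lambda$, $\beta\le5\Lambda/2$ and $\gamma'\le5\Lambda$.*

*Proof.* The optimal one-center cost of $s$ points is $\frac1{2s}\sum_{x,y}\mathrm d(x,y)^2$. By (T1), a cluster containing $s$ queries therefore costs at least $(s-1)W/2$, and $\phi^1_{OPT}\le n\Lambda W/2$. Since $\kappa\le1/5$,

$$\phi^1_{OPT}\ge\phi^k_{OPT}\ge(rN-k)W/2\ge nW/5.$$

The squared distance from a data point to another data point or to the mean is at most $\Lambda W$. The three bounds follow. □

**Lemma 2.** *Run a $\kappa^3$-accurate rule on a test set with the parameters (2) and $N\ge2$. Let $K_j$ be the number of steps that pick a point of $Q_j$. With probability at least $1-1/N$, every $j^*$ that minimizes $K_j$ satisfies $w_{j^*}<\min_jw_j+gW$.*

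*Proof.* Put $\epsilon=\kappa^3$ and $k_0=\kappa k=\kappa^2rN$. Note that $32\Lambda\kappa\le g\le1$.

*Probes are served early.* Call a probe *served* if some center lies within distance $\kappa\sqrt W$ of it. Since $\phi_C\le n\Lambda W$, each copy $x$ of an unserved probe has $p_i(x)\ge\kappa^2/(\Lambda n)$. This also holds for $i=1$. Each step thus serves the probe with probability at least

$$\frac rn\Big(\frac{\kappa^2}{\Lambda}-\epsilon\Big)\ge\frac{\kappa^2}{4\Lambda N}.$$

It is still unserved after $k_0$ steps with probability at most $\exp(-\kappa^4r/(4\Lambda))\le\exp(-8\kappa^5r)\le N^{-8}$.

*The counts concentrate.* Let $\pi_{ij}$ be the probability, given the history, that step $i$ picks from $Q_j$. Let $S_j=\sum_{i\le k}\pi_{ij}$. By Lemma 1,

$$\pi_{ij}\le\frac{r(5\Lambda+\epsilon)}n\le\frac{3\Lambda}N,\qquad\text{so}\qquad S_j\le3\Lambda\kappa r.\tag{3}$$

An indicator $I$ with mean $\pi$ satisfies $\mathbb E\,e^{\theta(I-\pi)}\le e^{\pi\theta^2}$ for $|\theta|\le1$. Applying this step by step gives $\mathbb E\,e^{\theta(K_j-S_j)}\le e^{3\Lambda\kappa r\theta^2}$. With $\theta=\pm\kappa/(6\Lambda)$, Markov's inequality yields

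$$\mathbb P\big[|K_j-S_j|>\kappa^2r\big]\le2\exp\big(-\kappa^3r/(12\Lambda)\big)\le2N^{-8}.$$

So with probability at least $1-3N^{-7}\ge1-1/N$, all probes are served after $k_0$ steps and $|K_j-S_j|\le\kappa^2r$ for all $j$. Assume this from now on. By (3), $K_j\le4\Lambda\kappa r$.

*The counts measure the distances.* Fix $i>k_0$ and write $Z_i=\phi_{C_{i-1}}(\mathcal X)$. An unchosen query $q\in Q_j$ satisfies

$$w_j\le\mathrm d(q,C_{i-1})^2\le\big(\sqrt{w_j}+\kappa\sqrt W\big)^2\le(1+3\kappa)w_j.$$

The lower bound follows from (T1) and (T2). The upper bound holds because the nearest probe is served and $W\le 2w_j$. At least $(1-4\Lambda\kappa)r$ queries of $Q_j$ are unchosen, so

$$(1-4\Lambda\kappa)\frac{rw_j}{Z_i}-\frac{\epsilon r}n\ \le\ \pi_{ij}\ \le\ (1+3\kappa)\frac{rw_j}{Z_i}+\frac{\epsilon r}n.\tag{4}$$

Moreover, $Z_i\le\frac n2(\kappa^2+1+3\kappa)W\le nW$. Hence

$$H:=\sum_{k_0<i\le k}\frac{rW}{Z_i}\ge\frac{(k-k_0)r}{n}\ge\frac{\kappa r}4.$$

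Now let $w_j\le w_{j'}-gW$. The main terms of (4) contribute at least $(g-7\Lambda\kappa)H\ge\frac{25}4\Lambda\kappa^2r$ to $K_{j'}-K_j$. There are three losses:

- The terms $\epsilon r/n$ in (4) cost at most $2k\epsilon r/n=\epsilon\kappa r\le\kappa^2r$.
- The first $k_0$ steps cost at most $3\Lambda k_0/N=3\Lambda\kappa^2r$, by (3).
- Passing from $S$ to $K$ costs at most $2\kappa^2r$.

They sum to at most $6\Lambda\kappa^2r$. Thus $K_{j'}>K_j$, and $j'$ is not a minimizer. □

### A.2 Constructing a test set

**Lemma 3.** *Let $A,B\subset\mathbb Z^\ell$ have $N$ points each, and let $\rho\ge1$ bound the diameter of $A\cup B$. Let $r$ and $T$ satisfy $rN\le2^{\lfloor0.17T\rfloor}$. In expected time $rN\cdot\mathrm{poly}(\ell,T,\log\rho)$ one can build a test set in $\mathbb Z^{\ell+T}$ with $\Lambda=4$. All its points have norm at most $\sqrt W$, and*

$$W\le37T^2\rho^2,\qquad w_j=W-T^2\rho^2+T^2\,\mathrm d(b_j,A)^2.$$

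*The value $W$ depends only on $T$ and $\rho$.*

*Proof.* We obtain the code by the Gilbert–Varshamov argument. Take a uniformly random linear map $\mathbb F_2^{\lfloor0.17T\rfloor}\to\mathbb F_2^T$. The binary entropy of $0.26$ is below $0.827$. Hence a fixed nonzero vector has an image of weight less than $0.26T$ with probability at most $2^{-0.173T}$. With probability at least $1-2^{-0.003T}$ this happens for no nonzero vector. We check this by enumeration and retry if needed. Written over $\{\pm1\}$, the images are at least $rN$ words with pairwise squared distance at least $1.04T$.

Translate $A\cup B$ so that it contains the origin, and scale it by $T$. Its diameter and all norms are now at most $\bar\rho=T\rho$. Let $R=\lceil5\bar\rho/\sqrt T\rceil$, so that $25\bar\rho^2\le R^2T\le36\bar\rho^2$. Put $W=\bar\rho^2+R^2T$ and build $\mathcal X$ from the scaled points as in Algorithm 1.

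All norms are at most $\sqrt W$, so $\Lambda=4$ is valid. Two queries have squared distance at least $1.04R^2T\ge W$. In terms of the unscaled points, $w_j=R^2T+T^2\mathrm d(b_j,A)^2$, which lies in $[W/2,W]$. □

**Corollary 1.** *With the parameters (2) and $N\ge200$, this input is benign. Suppose that a sampler is within total variation distance 0.99 of a $\kappa^3$-accurate rule on it. Then $O(1)$ runs of Algorithm 1 find, with probability at least $0.9$, a pair with*

$$\mathrm d(a,b)^2<\mathrm d(A,B)^2+37g\rho^2.$$

*Proof.* The input is benign by Lemma 1. The event in Lemma 2 depends only on the multiset of centers, so it has probability at least $0.01-1/N\ge0.005$ under the sampler. By Lemma 3 it implies the stated inequality. We repeat and keep the best pair. □

### A.3 From Euclidean to Hamming distance

Theorems 2 and 4 use a known embedding (Boufounos, 2012). We include the short proof.

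**Lemma 4.** *There is an absolute constant $c_1>0$ with the following property. Given $N$ points, a scale $s>0$ and $\eta,\tau\in(0,1)$, there are a threshold $\theta$ and a random map into $\{0,1\}^h$ with $h=O(\eta^{-2}\log(N/\tau))$ such that, with probability at least $1-\tau$:*

- *all pairs at distance at most $s$ get Hamming distance at most $\theta h$;*
- *all pairs at distance at least $(1+\eta)s$ get Hamming distance at least $(\theta+c_1\eta)h$.*

*Proof.* Each bit is an independent copy of $\lfloor\langle\xi,x\rangle/s+U\rfloor\bmod2$, where $\xi$ is standard Gaussian and $U$ is uniform in $[0,1]$. Given $z=\langle\xi,x-y\rangle/s$, the bits of $x$ and $y$ differ with probability

$$\mathrm d(z,2\mathbb Z)=\frac12-\frac4{\pi^2}\sum_{j\ge1\text{ odd}}\frac{\cos\pi jz}{j^2}.$$

For $\mathrm d(x,y)=ts$, the expectation of this is

$$\psi(t)=\frac12-\frac4{\pi^2}\sum_{j\ge1\text{ odd}}\frac{e^{-\pi^2j^2t^2/2}}{j^2}.$$

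The function $\psi$ is increasing. The term $j=1$ shows that $\psi(1+\eta)-\psi(1)\ge3c_1\eta$ for a constant $c_1$. Take $\theta=\psi(1)+c_1\eta$ and apply Hoeffding's inequality to all pairs. □

In algorithms, real random numbers are truncated to a precision polynomial in $\log(N/\tau)$ and the bit length of a point. This changes the outcome with negligible probability.

## B Proof of Theorem 1

We need hard closest pair instances with few dimensions *and* small coordinates, since (2) is polynomial in $1/g$. The following lemma uses the Chinese remainder encoding of Williams (2018), with parameters chosen for this purpose.

**Lemma 5.** *Fix $c_0$. An instance of the problem in (H1) with $N_0$ vectors per side reduces in time $N_0^{1+o(1)}$ to exact closest pair on $N=N_0^{1+o(1)}$ points per side in $\mathbb Z^\ell$, where $\ell=o(\log N)$ and the diameter is at most $\rho=N^{o(1)}$.*

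*Proof.* Let $h=c_0\log N_0$. Pad each vector with zeros and arrange it as an array with $f=\lceil h^{1/3}\rceil$ rows and $e=\lceil h^{2/3}\rceil$ columns. For large $h$ there are distinct primes $q_1,\dots,q_e$ in $(f,h]$. Their product satisfies $P\le h^e=N_0^{o(1)}$.

Encode an array $u$ by $\tilde u\in\{0,\dots,P-1\}^f$, where $\tilde u_i\equiv u_{ij}\pmod{q_j}$ for all $j$. Then

$$\langle\tilde u,\tilde v\rangle\equiv\sum_iu_{ij}v_{ij}\pmod{q_j},$$

and the sum on the right lies in $[0,q_j)$. So $u$ and $v$ are orthogonal if and only if $\langle\tilde u,\tilde v\rangle=zP$ for an integer $0\le z\le fP$.

For every $u$ in the first set, every such $z$ and every $v$ in the second set, put

$$x_{u,z}=(\tilde u,zP)^{\otimes2},\qquad y_v=-(\tilde v,-1)^{\otimes2}.$$

Let $G=N_0^{o(1)}$ be the largest squared norm of these vectors. By Lagrange's four-square theorem, exhaustive search finds for each $x$ and $y$ vectors $x',y'\in\mathbb Z^4$ such that $a=(x,x',0)$ and $b=(y,0,y')$ have squared norm exactly $G$. Then

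$$\mathrm d(a,b)^2=2G+2\big(\langle\tilde u,\tilde v\rangle-zP\big)^2.$$

An orthogonal pair exists exactly when $\mathrm d(A,B)^2=2G$. The dimension is $(f+1)^2+8=o(\log N)$. Finally, repeat points of $B$ until $|A|=|B|$. □

*Proof of Theorem 1.* Suppose that such an algorithm exists, with $\delta<1$. Fix any $c_0$ and take the instance from Lemma 5. Set $g=1/(37\rho^2)$ and $\Lambda=4$. By (2), $r=N^{o(1)}$, and both $k$ and $n$ lie between $N$ and $N^{1+o(1)}$.

Let $T=\lceil5.9\log_2N\rceil$. Since $0.17\cdot5.9>1$, Lemma 3 applies for large $N$. It gives a benign input of dimension $\ell+T\le6\log_2k$, with coordinates of size $N^{o(1)}$.

The rule `k-means++` is $0$-accurate, so Corollary 1 yields a pair with $\mathrm d(a,b)^2<\mathrm d(A,B)^2+1$. Squared distances are integers, so this is a closest pair. The total time is $N_0^{2-\delta+o(1)}$ for every $c_0$, which contradicts (H1). □

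## C Proof of Theorem 2

*Accuracy of K-MC².* We use the standard coupling for independence samplers (Liu, 1996). Fix a step $i\ge2$ and write $p=p_i$ and $\gamma=n\max_xp(x)\le20$. Call a transition with proposal $y$ *forced* if $U<np(y)/\gamma$. Transitions are forced independently with probability $1/\gamma$. A forced proposal has distribution $p$ and is accepted from every state. So the chain is stationary from its first forced transition on.

Let $F$ be the event that no transition is forced. Then

$$\mathbb P[c_i=x]-p(x)=\mathbb P[c_i=x,F]-p(x)\,\mathbb P[F].$$

The last term is at most $\frac{20}n\,0.95^{m-1}$. For the event in the first term, one of the $m$ proposals must equal $x$ and none of the other transitions may be forced. This has probability at most $\frac mn\,0.95^{m-2}$. Both terms are at most $\epsilon/n$ for some $m=O(\log(2/\epsilon))$.

*Lower bound.* Let $\delta<1$, and let $\eta\in(0,1)$ be given by (H2) for $\delta/2$. Set $g=c_1\eta/37$, $\Lambda=4$ and $\epsilon=\kappa^3$. These are constants, so $k=O(N\log N)$ and $n=O(k)$. Suppose that an algorithm as in the theorem exists.

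Take an instance of (H2). We detect pairs at distance zero by sorting. Otherwise $\mathrm d(A,B)$ is one of the $O(\log N)$ values $s=\sqrt1,\sqrt2,\dots$. For each $s$, apply Lemma 4 with $\tau=0.1$. Then apply Corollary 1 to the image, with $\rho^2=h=O(\log N)$ and $T=O(\log N)$.

On $\{0,1\}^h$, squared Euclidean distance equals Hamming distance. For $s=\mathrm d(A,B)$ we therefore obtain, with probability at least $0.8$, a pair at Hamming distance below $(\theta+c_1\eta)h$. Its original distance is below $(1+\eta)s$. The best pair over all scales is thus a $(1+\eta)$-approximation, found in time $\tilde O(N^{2-\delta})$. This contradicts (H2). □

## D Proof of Theorem 3

We may assume $\delta<c/6$. Take the instance from Lemma 5 and let $M=\lceil N^{2c/(6+c)}\rceil$. Split $A$ and $B$ into parts of size $M$, repeating points if needed. This gives $J=\lceil N/M\rceil^2$ pairs of parts. Apply Lemma 3 to each pair, with the same $\rho$, the same $r$ (fixed below) and $T=\lceil5.9\log_2M\rceil$. Each resulting block lies in the ball of radius $\sqrt W$ around the origin.

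Let $\Gamma=\lceil J^{1/T}\rceil=O(1)$. Translate the blocks, in their last $T$ coordinates, by distinct vectors of $3\lceil\sqrt W\rceil\cdot\{0,\dots,\Gamma-1\}^T$. Points in different blocks are then at distance at least $\sqrt W$, so no $w_j$ changes. The union is a test set with

$$N'=JM=\Theta\big(N^{12/(6+c)}\big)\text{ groups}\qquad\text{and}\qquad\Lambda=O(\log N).$$

Choose $r$ and $k$ by (2), using $N'$, this $\Lambda$ and $g=1/(37\rho^2)$. Then $r=N^{o(1)}$, so the condition $rM\le2^{\lfloor0.17T\rfloor}$ holds for large $N$. Both $k$ and $n$ are $(N')^{1+o(1)}$, and $M=k^{c/6+o(1)}$. The dimension $T+o(\log N)$ is therefore at most $c\log_2k$. Lemma 1 gives $\alpha,\beta,\gamma'=O(\log k)$.

By Lemmas 2 and 3, with constant probability the least chosen group belongs to a point $b$ of a closest pair. Since $k^{1+c/6}=N^{2+o(1)}$, the assumed algorithm would find this pair in time $N^{2-12\delta/(6+c)+o(1)}$. This contradicts (H1). □

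## E Proof of Theorem 4

The implication (c) ⇒ (b) is immediate, as only large $k$ matter.

**(b) ⇒ (a).** Given an instance with $h\le N^{\delta'}$, apply Corollary 1 with $\rho^2=h$, $g=1/(37h)$ and $T=O(\log N)$. It returns an exact closest pair. Here $N\le k=O(h^4N\log N)$ and $n=O(hk)$, and each point has $\tilde O(h)$ bits. If $\delta'$ is small enough in terms of $\delta$, the input is covered by (b) and the total time is $O(N^{2-\delta'})$.

**(a) ⇒ (c).** Let (a) hold with $\delta\le1$. By repetition, we make its failure probability at most $k^{-10}$ per call, and we use $\tau=k^{-10}$ in Lemma 4. Consider an input with $\gamma'\le k^{\delta'}$ and $\lambda\le k^{\delta'}$ bits per point, for a small $\delta'>0$. Set

$$L=\lceil\sqrt k\rceil,\qquad\eta=k^{-\delta/10}.$$

*Estimating distances in bulk.* Let $Y$ and $Z$ be sets of at most $L$ data points. We show how to estimate $\mathrm d(y,Z)$ for all $y\in Y$. Fix a scale $s$ and apply Lemma 4, so that $h=O(k^{\delta/5}\log k)$.

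We use the grouping idea of Vassilevska Williams and Williams (2010). Split $Y$ and $Z$ into parts of size $\lceil\sqrt L\rceil$. For each pair of parts, call the algorithm from (a) on their images, padding with repeated points as needed. It applies because $h\le(\sqrt L)^\delta$ for large $k$. If the returned pair has Hamming distance at most $\theta h$, mark its point $y$, delete $y$ from its part for this scale, and call again. Otherwise move on to the next pair of parts.

Each call deletes a point or finishes a pair of parts, so there are $O(L)$ calls. They take time $\tilde O(L^{2-\delta/2})$ in total. In the end, every $y$ with $\mathrm d(y,Z)\le s$ is marked, and no $y$ with $\mathrm d(y,Z)\ge(1+\eta)s$ is.

Repeat this for the $O(\lambda/\eta)$ scales $s=\frac12(1+\eta)^j$, $j\ge0$, that cover all possible distances. Coordinates are integers, so $y$ is marked at $s=\frac12$ exactly when $\mathrm d(y,Z)=0$. Otherwise the smallest scale at which $y$ is marked is within a factor $1+\eta$ of $\mathrm d(y,Z)$. Including the embeddings, the time is

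$$\mathrm{poly}(\lambda)\cdot\tilde O\big(\eta^{-1}(L^{2-\delta/2}+Lh)\big)\le\mathrm{poly}(\lambda)\cdot\tilde O\big(k^{1-\delta/10}\big).\tag{5}$$

*Simulating K-MC².* Choose $m=O(k^{\delta'}\log k)$ so that K-MC² is within total variation distance $1/(2k)$ of `k-means++`. Process its chains in batches of $L$.

At the start of a batch, draw all of its $mL$ proposals. Estimate their distances to the existing centers by splitting both sets into pieces of size $L$. Over the whole run this requires $O(mk^2/L^2)=O(mk)$ computations of cost (5). Distances to centers chosen within the current batch are computed exactly, at total cost $mkL\cdot\mathrm{poly}(\lambda)$.

At each acceptance test we now know both distances within a factor $1+\eta$. In particular, we know whether either is zero, and that case needs no further work. Otherwise we have an estimate $\hat q$ of the ratio of squared distances that is correct within a factor $(1+\eta)^4$. We apply the squeeze principle (Devroye, 1986). Draw $U$. The outcome of the test is determined unless

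$$(1+\eta)^{-4}\hat q\le U\le(1+\eta)^4\hat q.$$

Given the past, this has probability at most $1-(1+\eta)^{-8}\le8\eta$. When it happens, we compute both distances exactly in time $k\cdot\mathrm{poly}(\lambda)$. By a Chernoff bound it happens at most $16\eta mk$ times, except with exponentially small probability. We abort if that number is exceeded.

Unless a subroutine fails or we abort, every decision agrees with that of K-MC² on the same proposals and uniform numbers. These exceptions have total probability below $1/(2k)$. The output is thus within total variation distance $1/k$ of `k-means++`. The running time is

$$m\cdot\mathrm{poly}(\lambda)\cdot\tilde O\big(k^{2-\delta/10}\big),$$

which is $O(k^{2-\delta'})$ for sufficiently small $\delta'$. □
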